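\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\yd}{y_{\mathrm{direct}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Beating the Single-Pass Limit of\\ Direct Loss Minimization via Data Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct loss minimization trains a network on a discontinuous task loss by comparing the results of two inference problems. We ask how many examples it takes to reach a $\delta$-stationary point of the true task risk with weight decay. We assume that the network is differentiable and Lipschitz in its weights, that its outputs have a log-Lipschitz conditional density, and that the risk is smooth. Our upper bounds do not depend on the number of weights. The standard update uses $O(\delta^{-5})$ examples. Up to a logarithmic factor, no single-pass method making polynomially many black-box calls to the network does better, even for the 0-1 loss. Our main result is a polynomial-time method that revisits its data and needs only $\tilde O(\delta^{-4})$ examples for every bounded task loss. This is the rate of stochastic gradient descent on a differentiable loss. For population average precision no reuse is needed: we prove that the mini-batch update of Song et al.\ reaches $\tilde O(\delta^{-4})$ in one pass.
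\end{abstract}

\section{Introduction}

A network is usually judged by a metric of its discrete predictions, such as the error rate or average precision (AP). On any one example such a metric is piecewise constant in the weights. Its expectation can nevertheless be smooth. \citet{mcallester} expressed the gradient of this expectation, for linear models, through ordinary and loss-augmented inference. \citet{song} extended the formula to deep networks and used it to train for AP.

The formula holds in the limit as a perturbation size $\epsilon$ tends to zero, and neither paper gives a rate of convergence. An algorithm must fix $\epsilon>0$. It then faces a bias of order $\epsilon$ and a variance of order $1/\epsilon$, because only examples near a decision boundary contribute. The same trade-off governs the smoothed maximum score estimator \citep{horowitz}. It raises a basic question: does training on the task loss take more data than training on a differentiable surrogate?

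Existing guarantees answer different questions. \citet{keshet} and \citet{huang} bound the risk of global minimizers of the associated non-convex empirical objectives. \citet{qi} prove convergence to stationary points of a smooth surrogate of AP. For a differentiable loss with smooth risk and bounded gradient variance, stochastic gradient descent finds a point with gradient norm $\delta$ from $O(\delta^{-4})$ examples \citep{ghadimi}. This is optimal in the stochastic gradient oracle model \citep{arjevani}. We know of no comparable result for the task risk itself.

In this paper we show that the answer depends on whether examples are reused. Under the three regularity conditions of Sec.~\ref{sec:single}, the number of examples is as follows. The upper bounds depend polynomially on the number of network outputs and not at all on the number of weights.

\begin{center}
\begin{tabular}{llll}
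\hline
Task loss & Use of data & Examples & \\
\hline
any bounded loss & one pass & $O(\delta^{-5})$ & Proposition~\ref{prop:base}\\
0-1 loss & one pass, any black-box method & $\tilde\Omega(\delta^{-5})$ & Theorem~\ref{thm:lower}\\
any bounded loss & reuse & $\tilde O(\delta^{-4})$ & Theorem~\ref{thm:reuse}\\
population AP, fixed class prior & one pass & $\tilde O(\delta^{-4})$ & Theorem~\ref{thm:ap}\\
\hline
\end{tabular}
\end{center}

The lower bound is for a small constant weight decay and polynomially many forward and backward passes. A discontinuous loss thus costs a single-pass learner an extra factor $1/\delta$, and revisiting data removes this factor. The reason is that the expensive part of the direct loss gradient is nearly low-dimensional. As $\epsilon$ shrinks, its variance grows and its effective dimension falls. When data are reused, the two effects cancel.

\section{Direct Loss Minimization in a Single Pass}
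\label{sec:single}

We consider a network with weights $w\in\R^A$, outputs $u(x,w)\in\R^k$ and Jacobian $J=J(x,w)\in\R^{k\times A}$. Predictions are encoded as bit vectors in a set $\Y\subseteq\{0,1\}^k$, which covers classes, labelings, paths and matchings. They are scored by $F(x,\hat y,w)=\ip{u(x,w)}{\hat y}$. For a task loss $L(y,\hat y)\in[0,1]$, inference and loss-augmented inference return
\[
y_w=\arg\max_{\hat y\in\Y}F(x,\hat y,w),\qquad
\yd=\arg\max_{\hat y\in\Y}F(x,\hat y,w)\pm\epsilon L(y,\hat y).
\]
The direct loss gradient on an example $\xi=(x,y)$ is
\[
g_\epsilon(\xi,w)=\pm\,\epsilon^{-1}J^\top(\yd-y_w).
\]
Either sign may be used until Sec.~\ref{sec:ap}. The task risk and the training objective are
\[
R(w)=\E\,L(y,y_w),\qquad f(w)=R(w)+\tfrac\lambda2\|w\|^2,\qquad \lambda\in[0,1].
\]
For $\delta\in(0,1/2]$ we call a random point $\hat w$ \emph{$\delta$-stationary} if $\E\|\nabla f(\hat w)\|\le\delta$. We make three assumptions, with constants set to one.
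\begin{itemize}
\item[(A1)] $u(x,\cdot)$ is differentiable and $\|J\|_F\le1$.
\item[(A2)] For every $w$, conditionally on $y$ and $J(x,w)$, the vector $u(x,w)$ has a density whose logarithm is 1-Lipschitz.
\item[(A3)] $\nabla R$ is 1-Lipschitz.
\end{itemize}
No bound is placed on second derivatives of the network. Condition (A2) is a real restriction, of the kind used for maximum score estimation \citep{horowitz}. It holds when the outputs contain an additive offset with a log-Lipschitz law. That law is unknown to the learner and may depend on the label and on the rest of the input. From (A2) we obtain a quantitative loss gradient theorem.

\begin{lemma}\label{lem:basic}
Assume (A1) and (A2), and let $K=k^2$. Then $R$ is differentiable, and for all $w,v\in\R^A$ and $\epsilon\in(0,1]$,
\begin{equation}\label{eq:basic}
\|g_\epsilon\|\le \frac K\epsilon,\qquad
\E\|g_\epsilon\|^2\le \frac K\epsilon,\qquad
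|\ip{\E g_\epsilon-\nabla R(w)}{v}|\le K\epsilon\sqrt{\E\|Jv\|^2}.
\end{equation}
\end{lemma}

The proof is in the supplementary material. Proposition~\ref{prop:base} and Theorem~\ref{thm:reuse} use (A2) only through Eq.~\eqref{eq:basic}, so they hold whenever these inequalities do.

We turn gradient estimates into stationary points in the usual way. Start at $w_1=0$, let $\hat g_t=\nabla f(w_t)+e_t$, and let $\hat w$ be uniform among $w_1,\dots,w_T$. The objective is nonnegative and 2-smooth, and $f(0)\le1$. The step $w_{t+1}=w_t-\hat g_t/2$ lowers $f$ by at least $(\|\nabla f(w_t)\|^2-\|e_t\|^2)/4$, so
\begin{equation}\label{eq:plain}
\E\|\nabla f(\hat w)\|^2\le 4/T+\max_t\E\|e_t\|^2 .
\end{equation}
A step of length $\eta=T^{-1/2}$ along $-\hat g_t$ lowers $f$ by at least $\eta\|\nabla f(w_t)\|-2\eta\|e_t\|-\eta^2$, so with these normalized steps
\begin{equation}\label{eq:normalized}
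\E\|\nabla f(\hat w)\|\le 2/\sqrt T+2\max_t\E\|e_t\| .
\end{equation}

\begin{proposition}\label{prop:base}
Under (A1)--(A3), direct loss minimization with fresh mini-batches finds a $\delta$-stationary point from $O(K^2\delta^{-5})$ examples.
\end{proposition}
\begin{proof}
Take $\epsilon=\delta/(2K)$ and batches of size $\lceil 8K^2\delta^{-3}\rceil$. By Eq.~\eqref{eq:basic}, the squared bias and the variance are each at most $\delta^2/4$. Apply Eq.~\eqref{eq:plain} with $T=\lceil8\delta^{-2}\rceil$.
\end{proof}

One might try to improve this with momentum, variance reduction, a schedule for $\epsilon$, or a different smoothing of the loss. The next theorem covers all of these. A \emph{black-box method with buffer $M$} draws independent examples and holds at most $M$ of them at a time. A discarded example never returns. The method accesses the network and the inputs only through \emph{calls}. A call names a held example and a point $w$, and returns $y$, $u(x,w)$ and $J(x,w)$. The method may be randomized, may remember every answer, and has unlimited computation. A single pass is the case $M=1$.

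\begin{theorem}[Single-Pass Lower Bound]\label{thm:lower}
For every sufficiently small $\lambda>0$ there are $c_\lambda,\delta_\lambda>0$ such that the following holds for $\delta\le\delta_\lambda$ and $1\le Q\le2^{1/\delta}$. Consider a black-box method with buffer $M\le c_\lambda\delta^{-2}$ that makes at most $Q$ calls and draws at most
\[
c_\lambda\,\delta^{-5}\big/\sqrt{\log(Q/\delta)}
\]
examples. There is a binary classification problem with the 0-1 loss, satisfying (A1)--(A3) with $k=1$, on which its output has $\|\nabla f(\hat w)\|>2\delta$ with probability at least $0.9$.
\end{theorem}

The proof is in the supplementary material. It uses a chain of gates, as in \citet{carmon} and \citet{arjevani}. There are about $\delta^{-2}$ gates, and each opens for a short hidden sign vector. Only about a $\delta$ fraction of the examples carry information on that vector, through a coin with bias about $\delta$. A single-pass method must therefore spend about $\delta^{-3}$ new examples on every gate.

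\section{Direct Loss Minimization with Data Reuse}
\label{sec:reuse}

The informative examples in this construction are the same at every gate, which suggests keeping them. However, the weights soon depend on the examples that are kept, and a network with arbitrarily many weights can overfit them. Our main result shows how to prevent this.

\begin{theorem}[Reusable Loss Gradient Theorem]\label{thm:reuse}
Assume (A1) and (A2). Let $w_1,\dots,w_T$ be chosen by any rule that sees the earlier outputs of the algorithm in Fig.~\ref{fig:alg}. The algorithm returns estimates $\hat\nabla_t$ with $\E\|\hat\nabla_t-\nabla R(w_t)\|\le\delta$ for every $t$, using
\[
O\Big(K^2\big(T\delta^{-2}+\sqrt T\,\delta^{-3}\big)\log^4(K/\delta)\Big)
\]
examples in total. If (A3) also holds, a $\delta$-stationary point can be found from $O(K^2\delta^{-4}\log^4(K/\delta))$ examples. This takes $\tilde O(K^2\delta^{-5})$ calls and inference problems in expectation, and further arithmetic polynomial in $A$, $K$ and $1/\delta$.
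\end{theorem}

The term $T\delta^{-2}$ is what fresh mini-batches cost for a differentiable loss. The discontinuity of the task loss appears only in the second term, which grows as $\sqrt T$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm: Direct Loss Gradient with Data Reuse}

Set $\epsilon_l=2^{-l}$. For each level $l=1,\dots,\bar l$, draw a separate pool of $n_l$ examples once. Given $w_t$:
\begin{enumerate}
\item Average $g_1(\xi,w_t)$ over $\lceil16K\delta^{-2}\rceil$ fresh examples.
\item For each level $l$:
\begin{enumerate}
\item Draw $r_l$ probes at $w_t$ from fresh examples. Let $\Pi$ be the projection onto their span.
\item Select each example of pool $l$ independently with probability $b_l/n_l$.
\item Sum $\Pi\big(g_{\epsilon_l}(\xi,w_t)-g_{\epsilon_{l-1}}(\xi,w_t)\big)$ over the selected examples, add noise from $\mathcal N(0,s_l^2\Pi)$, and divide by $b_l$.
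\end{enumerate}
\item Return the sum $\hat\nabla_t$ of the vectors from steps 1 and 2.
\end{enumerate}
\end{minipage}}
\caption{Estimating the gradient of the task risk. The parameters are set in the proof of Theorem~\ref{thm:reuse}.}
\label{fig:alg}
\end{figure}

The algorithm writes the gradient as a telescoping sum over values of $\epsilon$, as in multilevel Monte Carlo \citep{giles}. It locates each term of the sum using probes. A \emph{probe} at $w$ is obtained by drawing an example and returning the normalized row $J_i/\|J_i\|$ with probability $\|J_i\|^2$, or zero with the remaining probability. A probe $a$ thus has $\|a\|\le1$ and $\E\,aa^\top=\Sigma:=\E\,J^\top J$. Probes are cheap, because the example need not lie near a decision boundary.

\begin{lemma}\label{lem:span}
Suppose that $|\ip\mu v|\le\kappa\sqrt{v^\top\Sigma v}$ for all $v$. If $\Pi$ projects onto the span of $r$ independent probes, then $\E\|\mu-\Pi\mu\|^2\le\kappa^2/r$.
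\end{lemma}
\begin{proof}
This is Maurey's sampling argument \citep{pisier}. The hypothesis puts $\mu$ in the range of $\Sigma$ and gives $\mu^\top\Sigma^+\mu\le\kappa^2$. Let $c(a)=\ip a{\Sigma^+\mu}$. Then $\E\,c(a)a=\mu$ and $\E\|c(a)a\|^2\le\kappa^2$. The average of $c(a)a$ over the probes lies in their span and has mean squared distance at most $\kappa^2/r$ from $\mu$.
\end{proof}

By Eq.~\eqref{eq:basic}, the term at level $\epsilon$ has $\kappa=O(K\epsilon)$. Up to error $\delta$ it therefore lies in a space of dimension about $(K\epsilon/\delta)^2$. The next lemma shows that the cost of reuse is proportional to the variance times the square root of the dimension.

\begin{lemma}\label{lem:reuse}
Let $D,\nu,\alpha>0$ satisfy $D\alpha\le\nu^2$, let $r\ge1$, and set
\[
b=\max\Big\{\frac{\nu^2}{\alpha^2},\frac{D\sqrt r}{\alpha}\Big\},\qquad
s=\frac{\alpha b}{\sqrt r},\qquad
n=\Big\lceil\max\Big\{2b,\frac{2\nu^2\sqrt{Tr}}{\alpha^2}\Big\}\Big\rceil .
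\]
Draw a pool of $n$ independent examples. In each round $t\le T$, an analyst uses earlier answers and independent randomness to choose a subspace of dimension at most $r$ and a function $q_t$ with values in it. Each choice satisfies $\|q_t\|\le D$ and $\E_\xi\|q_t(\xi)\|^2\le\nu^2$, where $\xi$ is a fresh example. The answer is formed by selecting each pool example with probability $b/n$, summing $q_t$ over those selected, adding Gaussian noise of variance $s^2$ in each direction of the subspace, and dividing by $b$. Then every answer has expected distance at most $7\alpha$ from $\E_\xi\, q_t(\xi)$.
\end{lemma}

The proof is in the supplementary material. Adding noise so that data can be reused is the central idea of adaptive data analysis \citep{dwork,bassily}. Our proof follows the leave-one-out approach of \citet{feldman}, applied to the subsampled Gaussian mechanism \citep{abadi}. Projecting onto a subspace of auxiliary gradients before adding noise is known from private training \citep{zhou}. What is specific to direct loss minimization is that the variance at level $\epsilon$ is of order $1/\epsilon$ while $\sqrt r$ is of order $\epsilon/\delta$. Their product does not depend on $\epsilon$.

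\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
Let $\bar l=\lceil\log_2(4K/\delta)\rceil$ and $\alpha=\delta/(16\bar l)$. Then $K\epsilon_{\bar l}\le\delta/4$, and $K\epsilon_l\ge\alpha$ at every level. Write $\Delta_l=g_{\epsilon_l}-g_{\epsilon_{l-1}}$. By Eq.~\eqref{eq:basic}, for every fixed $w$,
\[
\|\Delta_l\|\le D_l:=\frac{2K}{\epsilon_l},\qquad
\E\|\Delta_l\|^2\le\nu_l^2:=\frac{3K}{\epsilon_l},\qquad
|\ip{\E\Delta_l}v|\le3K\epsilon_l\sqrt{v^\top\Sigma v}.
\]
Take $r_l=\lceil(3K\epsilon_l/\alpha)^2\rceil$. Since $D_l\alpha\le\nu_l^2$, we may take $b_l,s_l,n_l$ from Lemma~\ref{lem:reuse}.

The probes at step $t$ use examples independent of $w_t$. By Lemma~\ref{lem:span}, projection therefore moves the population mean of $\Delta_l$ by at most $\alpha$ in expectation. Pool $l$ influences the run only through its own answers. All other pools, fresh examples and coins can be counted as the analyst's randomness, so Lemma~\ref{lem:reuse} applies to $q_t=\Pi\Delta_l(\cdot,w_t)$. Each level thus has expected error at most $8\alpha$, for a total of $\delta/2$. Step~1 has expected error at most $\delta/4$. The population means telescope to $\E g_{\epsilon_{\bar l}}$, which is within $\delta/4$ of $\nabla R(w_t)$. This proves the accuracy claim.

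We now count examples. Since $\sqrt{r_l}=O(K\epsilon_l/\alpha)$,
\[
b_l=O\Big(\frac K{\epsilon_l\alpha^2}+\frac{K^2}{\alpha^2}\Big),\qquad
n_l=O\Big(\frac{K^2\sqrt T}{\alpha^3}\Big).
\]
The pools together hold $O(K^2\sqrt T\delta^{-3}\bar l^{\,4})$ examples. Each step draws $O(K^2\alpha^{-2})$ fresh examples, and selects $\sum_lb_l=\tilde O(K^2\delta^{-3})$ pool examples in expectation. For the stationarity claim, run the algorithm with accuracy $\delta/4$ and use Eq.~\eqref{eq:normalized} with $T=\lceil16\delta^{-2}\rceil$.
\end{proof}

\section{A Single Pass for Average Precision}
\label{sec:ap}

We next consider ranking. Examples have labels $y\in\{+,-\}$ and scalar scores $u(x,w)$, and $\pi=\Pr[y=+]\in(0,1)$. Define
\[
G_\pm(s)=\Pr[y=\pm,\ u\ge s],\qquad p_\pm=-G_\pm',\qquad U=G_++G_-,\qquad p=p_++p_- .
\]
Population AP is the mean precision at the score of a random positive example. The task risk is now
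\[
R(w)=1-\frac1\pi\int\frac{G_+(s)}{U(s)}\,p_+(s)\,ds .
\]
This is not an expectation of a loss on single examples, so the preceding results do not apply.

\citet{song} approximate it on a mini-batch of $B$ examples, with $P$ positives and $N$ negatives. A ranking $\hat y$ of the batch receives the score
\[
F(x,\hat y,w)=\frac1{PN}\sum_{i\text{ positive}}\ \sum_{j\text{ negative}}\hat y_{ij}\big(u(x_i,w)-u(x_j,w)\big),
\]
where $\hat y_{ij}=1$ if $i$ is ranked above $j$ and $\hat y_{ij}=-1$ otherwise. The loss is one minus the AP of the batch. Their pos-AP update is
\[
g=\epsilon^{-1}\big(\nabla_wF(x,\yd,w)-\nabla_wF(x,y_w,w)\big),
\]
where $\yd$ maximizes $F+\epsilon L$. We put $g=0$ if $PN=0$.

\begin{theorem}[AP Gradient Theorem]\label{thm:ap}
Assume (A1) and (A2), and take $\epsilon=1/B$. There is a constant $C_\pi$, depending only on $\pi$, such that for all $w$ and $B\ge2$ the pos-AP update on a fresh batch satisfies
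\[
\E\|g-\nabla R(w)\|^2\le C_\pi\frac{\log B}{B}.
\]
If (A3) also holds for this risk, one pass over $O_\pi(\delta^{-4}\log(1/\delta))$ examples finds a $\delta$-stationary point.
\end{theorem}

The second claim follows from the first by Eq.~\eqref{eq:plain}. The first is proved in the supplementary material. For the 0-1 loss, an example is useful only if its score is near one threshold. For AP it is useful whenever its score is near that of an example with the opposite label, and a batch contains order $B^2$ pairs. Averaging over pairs has a similar effect in the estimators of \citet{powell}.

\citet{song} observed that their update worked well for AP and poorly for the 0-1 loss. Theorems~\ref{thm:lower} and~\ref{thm:ap} give a worst-case separation in the same direction, under the same three conditions.

\section{Conclusion}

Under (A1)--(A3), we have determined the sample complexity of single-pass direct loss minimization up to a logarithmic factor. We have also shown that data reuse, or the pairwise structure of AP, reduces it to the stochastic gradient rate $\tilde O(\delta^{-4})$. These results concern stationary points, not global optima. We have not proved that $\delta^{-4}$ examples are necessary with unrestricted reuse or for AP, and our reuse algorithm saves data but not calls to the network. For networks with bounded second derivatives, differentiable losses admit the faster rate $\delta^{-3}$ \citep{fang}. We leave the corresponding rate for task losses open.

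\appendix
\section*{Supplementary Material}

We call a positive function \emph{log-Lipschitz} if its logarithm is 1-Lipschitz. Mixtures preserve this property, and a log-Lipschitz density on $\R$ is at most $1/2$.

\section{Proof of Lemma~\ref{lem:basic}}

Fix $w$, condition on $(y,J)$, and let $\rho$ be the density of $u$. We begin with the isolation argument of \citet{mvv}. Suppose that $\yd$ and $y_w$ differ in coordinate $i$. Both have scores within $\epsilon$ of the maximum. Hence the best score with $\hat y_i=1$ and the best score with $\hat y_i=0$ differ by at most $\epsilon$. This difference equals $u_i$ plus a function of the other coordinates, and the conditional density of $u_i$ is at most $1/2$. A union bound gives
\begin{equation}\label{eq:iso}
\Pr[\yd\ne y_w\mid y,J]\le k\epsilon .
\end{equation}
Together with $\|g_\epsilon\|\le\sqrt k/\epsilon$, this proves the first two inequalities.

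For the third, consider the ramp loss
\[
M_\epsilon(u)=\pm\epsilon^{-1}\Big(\max_{\hat y}\big[\ip u{\hat y}\pm\epsilon L(y,\hat y)\big]-\max_{\hat y}\ip u{\hat y}\Big).
\]
It is Lipschitz, takes values in $[0,1]$, and equals $L(y,y_w)$ when $\yd=y_w$. Almost surely $g_\epsilon=J^\top\nabla M_\epsilon(u)$. By dominated convergence, $R_\epsilon(w)=\E M_\epsilon(u(x,w))$ is differentiable with gradient $\E g_\epsilon$.

Let $S=-\nabla\log\rho(u)$, so that $\|S\|\le1$. Integration by parts, as used for perturbed optimizers by \citet{berthet}, gives $\E g_\epsilon=\E[J^\top S\,M_\epsilon]$. Put $\mu(w)=\E[J^\top S\,L(y,y_w)]$. By Eq.~\eqref{eq:iso},
\[
|\ip{\E g_\epsilon-\mu(w)}v|\le k\epsilon\,\E\|Jv\| .
\]
Thus $\nabla R_\epsilon\to\mu$ uniformly in $w$. Also $R_\epsilon\to R$ uniformly, again by Eq.~\eqref{eq:iso}. Hence $R$ is differentiable with $\nabla R=\mu$, and the third inequality follows. \qed

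\section{Proof of Theorem~\ref{thm:lower}}

Here $C$ denotes a sufficiently large absolute constant. Set
\[
c=72\lambda,\qquad \ell=2\delta/\lambda,\qquad T=\lfloor\ell^{-2}\rfloor,\qquad m=\lceil C\log(Q/\delta)\rceil,\qquad h=\ell\sqrt m .
\]
Since $m=O(1/\delta)$, we have $h\le1/3$ for small $\delta$.

\paragraph{The chain:}
Write $w=\ell z$ with $z=(z_1,\dots,z_T)\in(\R^m)^T$. Draw $\sigma_1,\dots,\sigma_T$ independently and uniformly from $\{\pm1\}^m$, and put
\[
\bar z_t=\frac{z_t}{\sqrt{1+\|z_t\|^2}},\qquad a_t=\frac{\ip{\sigma_t}{\bar z_t}}{\sqrt m}\in(-1,1).
\]
Fix a nondecreasing $C^2$ function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\gamma_0=1$ and $\gamma_t=\Gamma(a_t)$, and define
\[
\Theta_t=\gamma_{t-1}\prod_{s=t}^T\big(1-\Gamma(2a_s)\big),\qquad
W=\sum_{t=1}^T\gamma_{t-1}(1+a_t),\qquad V=\sum_{t=1}^T\Theta_ta_t .
\]
If $\gamma_s>0$ with $s\ge1$, then $\Gamma(2a_s)=1$. So at any point at most one $\Theta_t$ is nonzero. The others have zero gradient there, being nonnegative.

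The maps $z_t\mapsto\bar z_t$ have first and second derivatives bounded by absolute constants. Also $(\Gamma')^2\le C\Gamma$, as for any nonnegative function with bounded second derivative. The squared gradient norm of the product in $\Theta_t$ is therefore at most
\[
C\sum_{s\ge t}\Gamma(2a_s)\prod_{s'\ge t,\,s'\ne s}\big(1-\Gamma(2a_{s'})\big)\le C .
\]
It follows that $\|\nabla_z\Theta_t\|$ and $\|\nabla_zV\|$ are at most $C$. Further, $\|\nabla_zW\|\le C\sqrt T$. The Hessian of $W$ is block tridiagonal with bounded blocks, so its norm is at most $C$.

\paragraph{The examples:}
Let $\Y=\{0,1\}$ and give every example the label $1$, so that the loss is $\one\{u\le0\}$ almost surely. (Flipping both the label and the sign of $u$ on a fair coin would balance the classes without changing the argument.) An input contains three independent variables: a fair type, a uniform index $j\in\{1,\dots,m\}$, and an offset $\zeta$ with density $\frac14\exp(-(|\zeta|-1)_+)$.

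Let $\beta$ equal $h$ on $[-h,h]$, vanish outside $[-3h,3h]$, and be linear in between. The input also contains signs $b_1,\dots,b_T$. Given the other variables these are independent, with means $\sigma_{tj}\beta(\zeta)$. The scores of the two types are
\[
u=\zeta+c\ell^2(W-V)\qquad\text{and}\qquad u=\zeta+c\ell\sum_t\Theta_tb_t\bar z_{tj}.
\]

The derivative bounds above give (A1) when $c$ is small. For (A2), fix $w$ and condition on the type, on $j$, and on the one sign $b_t$ with $\Theta_t\neq0$, if there is one. This determines $J$ and $u-\zeta$. It multiplies the density of $\zeta$ by a factor proportional to $1\pm\beta(\zeta)$, whose logarithm has slope at most $\frac1{2(1-h)}\le1$. That factor varies only inside $[-1,1]$, where the original density is constant. The conditional density is thus log-Lipschitz, and (A2) follows by mixing.

For the first type, $|u-\zeta|\le1$, so the expected loss is $\frac12-\frac14c\ell^2(W-V)$. For the second type, $|u-\zeta|\le h$. On $|\zeta|\le h$ the signs are independent of $\zeta$, so the expected loss is
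\[
\frac12-\frac{c\ell}4\sum_t\Theta_t\,\frac hm\ip{\sigma_t}{\bar z_t}=\frac12-\frac14c\ell^2V .
\]
Hence $R=\frac12-\frac18c\ell^2W$. This gives (A3) for small $c$, and
\[
f(w)=\tfrac12+\lambda\ell^2\big(\tfrac12\|z\|^2-9W\big),\qquad \nabla f(w)=2\delta\,(z-9\nabla_zW).
\]

\paragraph{Stationary points open every gate:}
Suppose that $\|\nabla f(w)\|\le2\delta$. We show that $\gamma_{t-1}=1$ implies $a_t\ge1/2$. By induction, $a_T\ge1/2$.

Write $a=a_t$, $q=\sqrt{1+\|z_t\|^2}$ and $\hat\sigma=\sigma_t/\sqrt m$. Block $t$ of $z-9\nabla_zW$ equals $z_t-\chi(\hat\sigma-a\bar z_t)/q$, where $\chi=9\,\partial W/\partial a_t\ge9\gamma_{t-1}=9$. This block has norm at most one. Its inner products with $\hat\sigma$ and $\bar z_t$ give
\[
\chi(1-a^2)\le q(1+qa),\qquad q-1/q\le1+\chi a/q^3 .
\]
If $a\le0$, the second inequality gives $q\le2$. The first, with $1-a^2\ge q^{-2}$, then gives $\chi\le q^3\le8$. If $0<a<1/2$, the first gives $\chi\le2q^2$. The second then gives $q\le2$, and again $\chi\le8$. Both cases contradict $\chi\ge9$.

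\paragraph{Each gate needs new examples:}
Treat the output as one more call, and say that a call \emph{hits} $t$ if $a_t>1/8$ at its point. Let $\tau_t$ be the number of examples drawn when a call first hits some $s\ge t$, with $\tau_t=\infty$ if none does. Let $\tau_0=0$ and $n_0=\lfloor m/(1024h^3)\rfloor$, and assume that $M\le1/(512\ell^2)$. We claim that
\begin{equation}\label{eq:gate}
\Pr[\tau_t<\infty,\ \tau_t\le\tau_{t-1}+n_0]\le 0.1/T .
\end{equation}

Consider a call that hits no $s\ge t$. For such $s$, both $\gamma_s$ and $\Gamma(2a_s)$ vanish together with their gradients. Hence $\Theta_t$ agrees with $\gamma_{t-1}$ to first order, and $a_t$ cancels in $W-V$. The answer can then be computed from $\sigma_1,\dots,\sigma_{t-1}$ and the example's type, $j$, $\zeta$ and $b_1,\dots,b_t$. For $t>1$ it involves $b_t$ only if the call hits $t-1$.

Simulate the method, answering all calls by these formulas. The simulation agrees with the real run up to and including the choice of the first call that hits some $s\ge t$. Mark the first simulated call that hits $t-1$, or mark the start if $t=1$. Stop when the simulation asks for more than $n_0$ new examples after the mark. The event in Eq.~\eqref{eq:gate} implies that this stopped simulation hits some $s\ge t$.

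No sign $b_t$ is read before the mark. The stopped simulation therefore depends on $\sigma_t,\dots,\sigma_T$ only through the signs $b_t$ of the at most $M$ examples held at the mark and of the next $n_0$ examples. Compare it with a null experiment in which these signs are fair. There the calls are independent of $\sigma_t,\dots,\sigma_T$. Hoeffding's inequality bounds the probability of a hit by $(Q+1)Te^{-m/128}$.

The likelihood ratio against the null experiment is the product of $1+b_t\sigma_{tj}\beta(\zeta)$ over these examples. The held examples satisfy $\beta^2\le h^2$, however they were chosen. The new ones are independent, with $\E\beta^2\le2h^3$. So the second moment of the ratio under the null is at most $(1+h^2)^M(1+2h^3)^{n_0}$. By Cauchy--Schwarz, the probability in Eq.~\eqref{eq:gate} is at most
\[
\sqrt{(Q+1)T}\,\exp\Big(-\frac m{256}+\frac{Mh^2}2+n_0h^3\Big)\le\sqrt{(Q+1)T}\,e^{-m/512}\le\frac{0.1}T .
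\]

A union bound gives $\tau_T>Tn_0$ with probability at least $0.9$. On that event, a method drawing at most $Tn_0$ examples outputs a point with $a_T\le1/8$, and hence with $\|\nabla f\|>2\delta$. Finally, $Tn_0=\Omega(\ell^{-5}m^{-1/2})$. The probability bound holds on average over $\sigma$, and so for some fixed $\sigma$. \qed

\section{Proof of Lemma~\ref{lem:reuse}}

Let the pool be $\xi_1,\dots,\xi_n$, and put $\theta=b/n\le1/2$. The transcript consists of the analyst's randomness and all answers. Fix $i$. Let $P_1$ be the joint law of the pool and the transcript, and let $P_0$ be their law when $\xi_i$ is never selected. Under $P_0$, the example $\xi_i$ is independent of the transcript.

Write $\mathcal N_\mu$ for the Gaussian on the current subspace with mean $\mu$ and variance $s^2$. For $\|\mu\|\le s$, bounding KL divergence by $\chi^2$ divergence gives
\[
\mathrm{KL}\big(\mathcal N_0\,\|\,(1-\theta)\mathcal N_0+\theta\mathcal N_\mu\big)\le\frac{\theta^2}{1-\theta}\big(e^{\|\mu\|^2/s^2}-1\big)\le\frac{4\theta^2\|\mu\|^2}{s^2}.
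\]
This applies to $\mu=q_t(\xi_i)$ because $s\ge D$. Adding the contributions of the other examples cannot increase the divergence. By the chain rule, whose expectations are taken under $P_0$,
\[
\kappa:=\int\big(\sqrt{dP_1}-\sqrt{dP_0}\big)^2\le\mathrm{KL}(P_0\|P_1)\le\frac{4T\theta^2\nu^2}{s^2}=\frac{4Tr\nu^2}{n^2\alpha^2}\le\frac{\alpha^2}{\nu^2}.
\]
For a bounded function $\varphi$, expanding $\sqrt{dP_1}$ around $\sqrt{dP_0}$ gives
\begin{equation}\label{eq:hell}
\E_1\varphi^2\le2\E_0\varphi^2+2\kappa\|\varphi\|_\infty^2,\qquad
\E_1\varphi-\E_0\varphi\le\kappa\|\varphi\|_\infty+2\sqrt{\kappa\,\E_0\varphi^2}.
\end{equation}

Fix a round. Let $\hat\mu$ be its answer, $\mu_n$ the pool average of $q_t$, and $\mu=\E_\xi\,q_t(\xi)$. The first bound in Eq.~\eqref{eq:hell}, with $D\alpha\le\nu^2$, gives $\E_1\|q_t(\xi_i)\|^2\le4\nu^2$ for each $i$. The selection and the noise in this round are fresh, so
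\[
\E_1\|\hat\mu-\mu_n\|^2\le4\nu^2/b+rs^2/b^2\le5\alpha^2 .
\]
Let $v$ be the unit vector along $\hat\mu-\mu$, or zero if they coincide. It is a function of the transcript. So $\varphi=\ip v{q_t(\xi_i)-\mu}$ has $\E_0\varphi=0$, $\E_0\varphi^2\le\nu^2$ and $|\varphi|\le2D$. The second bound in Eq.~\eqref{eq:hell} gives $\E_1\varphi\le4\alpha$. Averaging over $i$,
\[
\E_1\|\hat\mu-\mu\|=\E_1\ip v{\hat\mu-\mu_n}+\E_1\ip v{\mu_n-\mu}\le(\sqrt5+4)\alpha\le7\alpha .
\]
\qed

\section{Proof of Theorem~\ref{thm:ap}}

Constants in this section depend only on $\pi$. By (A2), the functions $p_\pm$, $p$, $G_\pm$ and $U$ are log-Lipschitz, and
\[
U(s)=\int_0^\infty p(s+r)\,dr\ge p(s).
\]
Let $\rho$ be the conditional density in (A2), and put $m_\pm(s)=\E[\one\{y=\pm\}\,\rho(s\mid y,J)\,\nabla_wu]$. Then $\|m_\pm\|\le p_\pm$, and $\|m_\pm(s)-m_\pm(t)\|\le2|s-t|\,p_\pm(t)$ whenever $|s-t|\le1$.

\paragraph{The population gradient:}
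Interpolate linearly between the laws of $(y,u)$ at $w$ and at $w'$, and use a dot for the derivative along this path. The intermediate densities are log-Lipschitz, and $\int|\dot G_\pm|\le\|w'-w\|$. Differentiating and integrating by parts gives
\[
-\pi\dot R=\int\frac{G_+}{U^2}\big(p_-\dot G_+-p_+\dot G_-\big)\,ds .
\]
The boundary terms vanish, since $G_+/U\le1$ and $\dot G_+$ vanishes at $\pm\infty$. For bounded $\psi$ we have
\[
\int\psi\,\dot G_\pm=\E\Big[\one\{y=\pm\}\int_{u(x,w)}^{u(x,w')}\psi(s)\,ds\Big].
\]
The weights $G_+p_\mp/U^2$ lie in $[0,1]$. As $w'\to w$ they converge locally uniformly to their values at $w$, because the laws converge weakly and their densities are uniformly Lipschitz. Dominated convergence gives
\begin{equation}\label{eq:apgrad}
\nabla R(w)=-\frac1\pi\int\frac{G_+}{U^2}\big(p_-m_+-p_+m_-\big)\,ds .
\end{equation}
The integrand has norm at most $p$. Since also $\|g\|\le4B$, we may assume that $B$ is large.

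\paragraph{Which pairs are reversed:}
Sort the positive scores as $s_1>\dots>s_P$ and the negative scores as $t_1>\dots>t_N$. As observed by \citet{yue}, $\yd$ may be taken to interleave these lists, since sorting within a class preserves the loss and cannot lower $F$. An interleaving corresponds to the set $\mathcal S$ of pairs $(i,j)$ with negative $j$ ranked above positive $i$. The possible sets are exactly those closed under increasing $i$ and decreasing $j$. Telescoping the precision $i/(i+j)$ in $j$ gives
\[
F+\epsilon L=\mathrm{const}+\frac2{PN}\sum_{(i,j)\in\mathcal S}(t_j-s_i+\omega_{ij}),\qquad
\omega_{ij}=\frac{Ni}{2B(i+j)(i+j-1)}\le\frac1{2(i+j-1)} .
\]
For the optimal $\mathcal S$, two exchanges give the following facts.
\begin{itemize}
\item[(i)] If $(i,j)\notin\mathcal S$, add all missing pairs with $i'\ge i$ and $j'\le j$. The objective cannot rise, so one of them has $s_{i'}-t_{j'}\ge\omega_{i'j'}$. Here $t_j\le t_{j'}<s_{i'}\le s_i$.
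\item[(ii)] If $(i,j)\in\mathcal S$, remove all pairs with $i'\le i$ and $j'\ge j$. One of them has $s_{i'}-t_{j'}\le\omega_{i'j'}$. Here $t_{j'}\le t_j$ and $s_i\le s_{i'}$.
\end{itemize}
By (i), $\mathcal S$ contains every pair with $t_j>s_i$. Call its remaining pairs \emph{reversed}. Then
\begin{equation}\label{eq:g}
g=-\frac{2B}{PN}\sum_{(i,j)\text{ reversed}}(\nabla_ws_i-\nabla_wt_j).
\end{equation}

Let $\hat G_\pm$ be the batch versions of $G_\pm$. Apply Bernstein's inequality at quantiles of $U$ spaced $1/B$ apart, and use monotonicity. With probability at least $1-B^{-3}$,
\begin{equation}\label{eq:event}
|\hat G_\pm(s)-G_\pm(s)|\le C\Big(\sqrt{\frac{U(s)\log B}B}+\frac{\log B}B\Big)\quad\text{for all }s .
\end{equation}
The complementary event contributes $O(1/B)$ to the mean squared error. Let $U_0=C_0\log B/B$ for a large constant $C_0$. For $U(t)\ge U_0$ define
\[
\eta(t)=\sqrt{\frac{\log B}{BU(t)}},\qquad \omega(t)=\frac{(1-\pi)G_+(t)}{2BU(t)^2}\le\frac1{2BU(t)} .
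\]
Suppose that Eq.~\eqref{eq:event} holds, and recall that $i'=B\hat G_+(s_{i'})$ and $j'=B\hat G_-(t_{j'})$. If both scores are within $1/2$ of $t$, the log-Lipschitz property gives $i'+j'-1\ge BU(t)/4$. Hence $\omega_{i'j'}\le2/(BU(t))$. If both are within $2/(BU(t))\le\eta(t)$ of $t$, then, with all functions evaluated at $t$,
\[
i'=B\big(G_++O(\eta U)\big),\qquad i'+j'=BU\big(1+O(\eta)\big),\qquad N/B=1-\pi+O(\eta).
\]
In that case
\begin{equation}\label{eq:window}
|\omega_{i'j'}-\omega(t)|\le d(t):=\frac{C\eta(t)}{BU(t)},
\end{equation}
where $C$ does not depend on $C_0$. We take $C_0$ large enough that $\omega+d\le1/(BU)$.

Now let $s_i>t_j$ and $U(t_j)\ge U_0$. If $(i,j)$ is reversed, the pair supplied by (ii) has both scores within $\omega_{i'j'}\le1/2$ of $t_j$. They are then within $2/(BU(t_j))$ of $t_j$, and Eq.~\eqref{eq:window} gives $s_i-t_j\le\omega(t_j)+d(t_j)$. If $(i,j)$ is not reversed and $s_i-t_j\le\omega(t_j)$, then (i) and Eq.~\eqref{eq:window} give $s_i-t_j\ge\omega(t_j)-d(t_j)$. So reversal agrees with the rule $0<s_i-t_j\le\omega(t_j)$, unless $s_i-t_j$ is within $d(t_j)$ of $\omega(t_j)$.

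In a reversed pair with $U(t_j)<U_0$, both scores lie in $\{U<U_0\}$. By Eq.~\eqref{eq:event} there are $O(\log^2B)$ such pairs.

\paragraph{Comparison with a sum over pairs:}
Index the unsorted batch by $a$ and $b$. With both sums over $a\ne b$ such that $U(u_b)\ge U_0$, define
\begin{align*}
H&=\sum\one\{y_a=+,\ y_b=-,\ 0<u_a-u_b\le\omega(u_b)\}\,(\nabla_wu_a-\nabla_wu_b),\\
Z&=\sum\one\{|u_a-u_b-\omega(u_b)|\le d(u_b)\}.
\end{align*}
On the event in Eq.~\eqref{eq:event}, the sum in Eq.~\eqref{eq:g} differs from $H$ by at most $2Z+O(\log^2B)$ in norm.

A term of $H$ or $Z$ is nonzero only if $|u_a-u_b|\le1/(BU(u_b))\le1$. Given either of the two examples, this has probability $O(1/B)$, because $p\le U$ and both functions are log-Lipschitz. Terms with disjoint indices are independent. The $O(B^3)$ pairs of terms sharing one index have covariance $O(B^{-2})$, and the $O(B^2)$ pairs sharing both have covariance $O(B^{-1})$. Therefore
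\[
\E\|H-\E H\|^2=O(B),\qquad \operatorname{Var}Z=O(B).
\]
Using $p\le U$ and $p\,dt=-dU$,
\[
\E Z\le CB^2\int_{U\ge U_0}p(t)^2d(t)\,dt\le C\sqrt{B\log B}\int_0^1\frac{dU}{\sqrt U},
\]
so $\E Z^2=O(B\log B)$. Moreover,
\[
\E H=B(B-1)\int_{U(t)\ge U_0}\int_t^{t+\omega(t)}\big(m_+(s)p_-(t)-p_+(s)m_-(t)\big)\,ds\,dt .
\]
Replacing $s$ by $t$ in the integrand changes this by at most
\[
CB^2\int_{U\ge U_0}p^2\omega^2\,dt\le C\int_{U_0}^1\frac{dU}U=O(\log B).
\]
The region $U<U_0$ contributes $O(U_0)$ to Eq.~\eqref{eq:apgrad}. Inserting the definition of $\omega$, we get
\[
\Big\|-\frac{2\,\E H}{B\pi(1-\pi)}-\nabla R(w)\Big\|=O\Big(\frac{\log B}B\Big).
\]
Finally, on the event in Eq.~\eqref{eq:event},
\[
\frac{2B}{PN}=\frac2{B\pi(1-\pi)}\Big(1+O\big(\sqrt{\log B/B}\big)\Big).
\]
On that event we thus have
\[
\|g-\nabla R(w)\|\le\frac CB\big(\|H-\E H\|+Z+\log^2B\big)+C\sqrt{\frac{\log B}B}.
\]
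Squaring and taking expectations gives $\E\|g-\nabla R(w)\|^2=O(\log B/B)$. \qed

\end{document}
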